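# Worst-case rates for independent discretizations of noise and information in stochastic optimization

Claude

*Autonomous unpublished manuscript*

Carpentier, Chancelier and De Lara gave conditions under which optimal values converge when the noise and the information σ-field of a stochastic optimization problem are discretized independently. We determine how fast this can happen for a bounded scalar control, a noise in $[0,1]^d$, arbitrary information, and a discretization chosen before the Lipschitz cost is known. With $n$ information cells, the best worst-case error has exact order $(\log n)^{-1/2-1/d}$ for costs linear in the control. It is larger by a factor $\sqrt{\log\log n}$ for general Lipschitz costs.

A joint discretization of the same size makes the error on the value polynomial, with exact order $n^{-1/d}$ for linear costs and $d\ge3$. In the worst case, it can do so only by approximating the noise logarithmically slowly. Replacing the cells by an $n$-dimensional linear space of decision rules improves the rate for linear costs but leaves it logarithmic, with an exponent between $1+1/d$ and $1+2/d$.

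*Key words:* stochastic programming; measurability constraints; discretization; lower bounds

*MSC Subject Classification:* 90C15, 49M25, 41A46

---

## 1. Introduction

Consider a noise $\xi$ defined on a probability space $(\Omega,\mathcal A,\mathbb P)$, with values in the cube $\Xi=[0,1]^d$ equipped with the sup norm. A σ-field $\mathcal F\subset\mathcal A$ describes what is observed. We call these data a *model*. Enlarging the space if necessary, we assume that it carries a uniform variable independent of $\mathcal F\vee\sigma(\xi)$. For $U=[-1,1]$ and a cost $j:U\times\Xi\to\mathbb R$, set

$$V_j(\xi,\mathcal F):=\min\big\{\mathbb E[j(u,\xi)]\;:\;u:\Omega\to U\text{ is }\mathcal F\text{-measurable}\big\}.\tag{1}$$

Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions from $\Xi$ to $[-1,1]$. We use two classes of costs.

- The class $\mathcal J$ contains all $j$ with $|j|\le1$ and $|j(u,z)-j(u',z')|\le|u-u'|+\|z-z'\|$.
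- The subclass $\mathcal J_0$ contains the *linear* costs $j(u,z)=uf(z)$ with $f\in\mathrm{Lip}$. For these we write $V_f$.

By [5, Theorem 3.1 and Remark 3.1], $V_j(\xi_n,\mathcal F_n)\to V_j(\xi,\mathcal F)$ for every $j\in\mathcal J$, provided that $\xi_n\to\xi$ in $L^1$, that $\mathcal F_n\subset\mathcal F$, and that $\mathcal F_n\to\mathcal F$ strongly. These conditions do not involve the cost, and they do not link the two discretizations. The authors of [5] present this last freedom as an advantage over scenario trees. They give no rate.

At both ends of the information scale, a rate is easy to obtain. If $\mathcal F$ is trivial, or if $\mathcal F=\sigma(\xi)$, a grid with $n$ cells gives an error $O(n^{-1/d})$. We shall see that partial information can be exponentially more expensive.

Call *$n$-field* a σ-field $\mathcal G\subset\mathcal F$ generated by a partition with at most $n$ cells. For a class of costs $\mathcal C$ and a $\Xi$-valued random variable $\xi'$, let

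$$\operatorname{err}_{\mathcal C}(\xi',\mathcal G):=\sup_{j\in\mathcal C}\big|V_j(\xi',\mathcal G)-V_j(\xi,\mathcal F)\big|.$$

We say that the discretization is *independent* if $\xi'=q(\xi)$ for a Borel map $q:\Xi\to\Xi$, so that the same quantizer serves in all information cells. In a *joint* discretization, $\xi'$ is any random variable with at most $n$ values.

We also call *$n$-space* a linear subspace $H\subset L^\infty(\mathcal F)$ of dimension at most $n$. We define $V_j(\xi,H)$ and $\operatorname{err}_{\mathcal C}(\xi,H)$ by adding the constraint $u\in H$ to (1). This covers polynomial, finite element and kernel decision rules with a fixed basis.

Throughout, $L:=\log n$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $d$, and $n$ exceeds a threshold depending only on $d$. For the best discretization of the worst model, we obtain the following orders.

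| Discretization | Costs | Error |
|---|---|---|
| independent | $\mathcal J_0$ | $\asymp L^{-1/2-1/d}$ |
| independent | $\mathcal J$ | $\asymp L^{-1/2-1/d}\sqrt{\log L}$ |
| joint, $d\ge3$ | $\mathcal J_0$ | $\asymp n^{-1/d}$ |
| joint, $d\ge2$ | $\mathcal J$ | $O(n^{-1/(d+1)})$ |
| $n$-space, exact noise | $\mathcal J_0$ | between $cL^{-1-2/d}$ and $CL^{-1-1/d}$ |

**Remark 1.1.** *The discretization may depend on the model in any way, but not on the cost. Some such restriction is needed, since the sign of the optimal control defines an exact two-cell partition for any given linear cost. As in [5], no regularity of the conditional law of $\xi$ is assumed.*

Let $\mu$ be the conditional law of $\xi$ given $\mathcal F$, and write $\nu(f)=\int f\,d\nu$. We shall use the elementary relations

$$V_j(\xi,\mathcal F)=\mathbb E\min_{u\in U}\mu\big(j(u,\cdot)\big),\qquad V_f(\xi',\mathcal G)=-\mathbb E\big|\mathbb E[f(\xi')\mid\mathcal G]\big|,\tag{2}$$

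$$|V_j(\xi',\mathcal G)-V_j(\xi'',\mathcal G)|\le\mathbb E\|\xi'-\xi''\|.\tag{3}$$

We also need four classical facts.

**P₁** ([4, Chapter 2]). A sum of independent centered variables with ranges of lengths $2c_i$ is sub-Gaussian with variance factor $\sum c_i^2$. The maximum of $M$ sub-Gaussian variables with variance factor $v$ has mean at most $\sqrt{2v\log M}$.

**P₂** ([4, Theorem 6.10]). If $a$ is uniform on $\{\pm1\}^K$, and $W$ is convex and 1-Lipschitz for the Euclidean norm, then $\mathbb P(W(a)>\mathbb EW(a)+t)\le e^{-t^2/8}$.

**P₃** (chaining; [18, §2.2 and §2.7]). The sup-norm metric entropy at scale $t$ is at most $Ct^{-r}$, with $r=d$ for $\mathcal J_0$ and $r=d+1$ for $\mathcal J$. Let $(Z_j)$ be a process indexed by one of these classes, with $Z_0=0$. Suppose that $Z_j-Z_{j'}$ is bounded by $2\|j-j'\|_\infty$ and is sub-Gaussian with variance factor $8\|j-j'\|_\infty^2/n$. Then

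$$\mathbb E\sup_j|Z_j|\le C\inf_{0<\alpha<1}\Big(\alpha+n^{-1/2}\int_\alpha^1t^{-r/2}dt\Big)\le C\rho_r(n),$$

where $\rho_1(n)=n^{-1/2}$, $\rho_2(n)=n^{-1/2}\log n$, and $\rho_r(n)=n^{-1/r}$ for $r\ge3$.

**P₄** (Bernstein, Jackson; [6]). A polynomial $g$ of degree at most $r$ satisfies $|g'(0)|\le r\sup_{[-1,1]}|g|$. For each integer $R\ge1$, there is a random variable $Z\in[-\pi,\pi]$ with $\mathbb E|Z|\le C/R$ whose density is a trigonometric polynomial of degree at most $R$.

The lower bounds come from an example (§2). In §3 we construct discretizations for arbitrary models and prove the rates in the table. Earlier approaches are compared with these results in §4.

## 2. Counterexample

The example uses bump functions with random signs, a device going back to Bakhvalov's work on Monte Carlo integration [1]. Here the signs appear twice: in the cost, and in the conditional law of the noise.

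### 2.1 Formulation and exact solution

Fix an integer $k\ge1$, and set $\delta=1/(4k)$ and $K=(2k)^d/2$. Integers $K$ of this form are called *admissible*. Two consecutive admissible integers have ratio at most $2^d$.

Cut $\Xi$ into $2K$ cubes of side $2\delta$, and group them in $K$ pairs. Let $h_i$ equal $1$ on one cube of the $i$-th pair, $-1$ on the other, and $0$ elsewhere. Let $\psi$ be the distance to the union of the boundaries of the cubes. Its maximum is $\delta$, and its mean on each cube is $\delta/(d+1)$. For $a\in[-1,1]^K$, define

$$\phi_i:=h_i\psi,\qquad f_a:=\sum_ia_i\phi_i,\qquad\kappa:=\frac{\delta}{(d+1)K}\asymp K^{-1-1/d}.$$

Then $f_a\in\mathrm{Lip}$, $|f_a|\le\delta$, $\int f_a=0$ and $\int f_ah_i=\kappa a_i$.

The observation is a uniform variable $x$ on $[0,1]$, and $\mathcal F=\sigma(x)$. The first $K$ binary digits of $x$ define a uniform vector $\theta\in\{\pm1\}^K$. Given $x$, the noise has density $1+\sum_i\theta_ih_i$. In particular, $\xi$ is uniform on $\Xi$.

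For $\mathcal G\subset\mathcal F$ and $g$ bounded and Borel, we have

$$\mathbb E[g(\xi)\mid\mathcal G]=\int g+\sum_im_i\int gh_i,\qquad m:=\mathbb E[\theta\mid\mathcal G].\tag{4}$$

An optimal control for $f_a$ is therefore $-\operatorname{sgn}\langle a,\theta\rangle$. Khintchine's inequality gives

$$V_{f_a}(\xi,\mathcal F)=-\kappa\,\mathbb E|\langle a,\theta\rangle|\le-\tfrac12\kappa|a|_2.\tag{5}$$

### 2.2 Discretization

**Partitions.** The first lemma is the level-one inequality of Boolean analysis (see [14]), averaged over cells.

**Lemma 2.1.** *If $\mathcal G$ is an $n$-field, then $\mathbb E|m|_2^2\le2L$.*

*Proof.* Let $v$ be the value of $m$ on a cell of probability $p>0$. Jensen's inequality on this cell gives

$$p\,e^{|v|_2^2}\le\mathbb E\,e^{\langle v,\theta\rangle}\le e^{|v|_2^2/2}.$$

Hence $|v|_2^2\le2\log(1/p)$. The entropy of the partition is at most $L$, so averaging concludes the proof. □

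**Linear spaces.** For an $n$-space $H$, we have $V_{f_a}(\xi,H)=-\kappa W_H(a)$, where

$$W_H(a):=\max\big\{\mathbb E[u\langle a,\theta\rangle]:u\in H,\ |u|\le1\big\}.$$

We write $\mathbb E_a$ for averages over independent uniform signs. The next proof adapts Pisier's argument for the logarithmic bound on the Rademacher projection (see [17]).

**Lemma 2.2.** *If $H$ is an $n$-space, then $\mathbb E_aW_H(a)\le5L$.*

*Proof.* Choose a maximizer $u_a$ for each $a\in\{\pm1\}^K$, and set $M(a,s)=\mathbb E[u_a\mid\theta=s]$. This matrix has rank at most $n$ and entries in $[-1,1]$. For $T,T'\subset\{1,\dots,K\}$, let

$$\widehat M(T,T')=\mathbb E_{a,s}\Big[M(a,s)\prod_{i\in T}a_i\prod_{i\in T'}s_i\Big].$$

The matrix $\widehat M$ has rank at most $n$, and Frobenius norm at most $1$ by Parseval's identity. Its nuclear norm is thus at most $\sqrt n$, whence $\sum_T|\widehat M(T,T)|\le\sqrt n$.

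Consider the polynomial

$$g(t):=\mathbb E_{a,s}\Big[M(a,s)\prod_i(1+ta_is_i)\Big]=\sum_Tt^{|T|}\widehat M(T,T).$$

We have $g'(0)=\mathbb E_aW_H(a)$. For $|t|\le1$ the product is a probability density, so $|g(t)|\le1$.

Truncate $g$ at degree $r=\lceil\frac12\log_2n\rceil$. On $[-\frac12,\frac12]$, the truncation is bounded by $1+2^{-r-1}\sqrt n\le\frac32$. Property **P₄**, after rescaling, gives $g'(0)\le3r\le5L$. □

### 2.3 Approximated solution

**Proposition 2.1.** *For a suitable $K\asymp L$, every $n$-field $\mathcal G$ in the example has the following two properties.*

*(i) For every Borel map $q:\Xi\to\Xi$,*

$$\operatorname{err}_{\mathcal J_0}(q(\xi),\mathcal G)\ge cL^{-1/2-1/d},\qquad\operatorname{err}_{\mathcal J}(q(\xi),\mathcal G)\ge cL^{-1/2-1/d}\sqrt{\log L}.$$

*(ii) For every $\Xi$-valued random variable $\xi'$,*

$$\mathbb E\|\xi'-\xi\|+L\operatorname{err}_{\mathcal J_0}(\xi',\mathcal G)\ge cL^{-1/d}.$$

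*For a suitable $K\asymp L^2$, the following holds.*

*(iii) Every $n$-space $H$ satisfies $\operatorname{err}_{\mathcal J_0}(\xi,H)\ge cL^{-1-2/d}$.*

*Proof.* For (i) and (ii), let $K$ be the least admissible integer with $\sqrt K\ge24(d+1)\sqrt L$.

**Step 1: the quantizer cannot compensate for the lost information.** Define

$$B_{il}=\frac K\delta\int h_i\,(\phi_l\circ q).$$

Since $\sum_l|\phi_l|\le\delta$ and $\int|h_i|=1/K$, each row of $B$ has $\ell^1$ norm at most $1$. The set $S$ of columns with $\ell^1$ norm at most $2$ therefore satisfies $|S|\ge K/2$. By Schur's test, the submatrix $B_S$ formed by these columns has Euclidean operator norm at most $\sqrt2$.

Put $m'=(d+1)B_S^{\top}m$. For $a$ supported by $S$, formula (4) and Lemma 2.1 give

$$\mathbb E[f_a(q(\xi))\mid\mathcal G]=\mathbb E f_a(q(\xi))+\kappa\langle a,m'\rangle,\qquad\mathbb E|m'|_2\le2(d+1)\sqrt L.\tag{6}$$

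Let $\eta$ be the error for the class under consideration. The function $f_a+\delta$ is nonnegative and belongs to $\mathrm{Lip}$. Applying (2) to it yields

$$|\mathbb E f_a(q(\xi))|\le\eta.\tag{7}$$

**Step 2: linear costs.** Let $a$ consist of random signs on $S$ and zeros elsewhere. We have $\mathbb E_a|\langle a,m'\rangle|\le|m'|_2$. By (5)–(7),

$$\tfrac12\kappa\sqrt{|S|}-\eta\le-\mathbb E_aV_{f_a}(q(\xi),\mathcal G)\le\eta+2(d+1)\kappa\sqrt L.$$

Thus $2\eta\ge\kappa\sqrt K/8\asymp L^{-1/2-1/d}$.

**Step 3: Lipschitz costs.** Take independent copies $a^1,\dots,a^k$ of $a$. Set $j(2\delta i,\cdot)=-f_{a^i}$ for $1\le i\le k$. Extend $j$ in $u$ affinely between these points and constantly outside them. Then $j\in\mathcal J$, and

$$-V_j(\xi,\mathcal F)=\kappa\,\mathbb E\max_i\langle a^i,\theta\rangle.$$

For fixed $\theta$, the scalar products are independent sums of $|S|\ge k/2$ signs. By the Berry–Esseen theorem, for large $k$, each exceeds $\gamma=\sqrt{|S|(\log k)/2}$ with probability at least $k^{-1/2}$. Their maximum is always at least $-K$, and is below $\gamma$ with probability at most $e^{-\sqrt k}$. For large $k$, its mean is therefore at least $\gamma/2\ge\frac14\sqrt{K\log k}$.

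On the other hand, (6), (7) and **P₁** show that the average of $-V_j(q(\xi),\mathcal G)$ is at most $\eta+3(d+1)\kappa\sqrt{L\log k}$. Hence $2\eta\ge\kappa\sqrt{K\log k}/8$. Since $\log k\asymp\log L$, this proves (i).

**Step 4: proof of (ii).** Every $f_a$ is 1-Lipschitz, so $\sum_i|\phi_i(z)-\phi_i(z')|\le\|z-z'\|$. Moreover $V_{\phi_i}(\xi,\mathcal F)=-\kappa$. With $\eta=\operatorname{err}_{\mathcal J_0}(\xi',\mathcal G)$, we obtain

$$K(\kappa-\eta)\le\sum_i\mathbb E\big|\mathbb E[\phi_i(\xi')\mid\mathcal G]\big|\le\kappa\,\mathbb E|m|_1+\mathbb E\|\xi'-\xi\|.$$

Lemma 2.1 gives $\mathbb E|m|_1\le\sqrt{2KL}\le K/2$. Therefore $\mathbb E\|\xi'-\xi\|+K\eta\ge K\kappa/2\asymp L^{-1/d}$.

**Step 5: proof of (iii).** Let $K$ be the least admissible integer with $\sqrt K\ge40L$. By (5) and Lemma 2.2, the error averaged over $a\in\{\pm1\}^K$ is at least $3\kappa\sqrt K/8\asymp L^{-1-2/d}$. □

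**Remark 2.1.** *Statement (i) with $q$ the identity has two consequences for an arbitrary $\xi'$. First, by (3), the lower bounds in (i) persist whenever $\mathbb E\|\xi'-\xi\|=o(L^{-1/2-1/d})$, however $\xi'$ is designed. Second, any control computed on $\mathcal G$ has true cost at least $V_j(\xi,\mathcal G)$. Its worst-case excess cost thus obeys the bounds in (i), with no condition on $\xi'$.*

**Remark 2.2.** *Strong convexity does not remove the logarithm. Take $j=\frac12u^2+uf_a(z)$, with $K$ as in (i). The average over $a$ of $V_j(\xi,\mathcal G)-V_j(\xi,\mathcal F)$ equals $\frac12\kappa^2(K-\mathbb E|m|_2^2)\ge cL^{-1-2/d}$.*

### 2.4 One problem for all values of n

So far, both the model and the bad cost vary with $n$. This can be avoided at the expense of a power of $\log L$.

**Proposition 2.2.** *There are a model and a probability law on $\mathrm{Lip}$ with the following property. Let $(\mathcal F_n)$ be any sequence of $n$-fields and $(H_n)$ any sequence of $n$-spaces. For almost every $f$, and all $n$ beyond a threshold depending on $f$ and on the sequences,*

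$$V_f(\xi,\mathcal F_n)-V_f(\xi,\mathcal F)\ge\frac{cL^{-1/2-1/d}}{(\log L)^{2d+4}},\qquad V_f(\xi,H_n)-V_f(\xi,\mathcal F)\ge\frac{cL^{-1-2/d}}{(\log L)^{2d+4}}.$$

*Proof.* For $t\ge1$, let $I_t=(\frac1{t+1},\frac1t]$, of length $w_t=1/(t(t+1))$. Place in the cube $I_t^d$ a rescaled copy of the construction of §2.1, with $k=2^t$ and $K_t=2^{(t+1)d-1}$. The functions $h_{t,i}$ keep their values $0,\pm1$, while the bumps $\phi_{t,i}$ are multiplied by $w_t$. Thus

$$\kappa_t:=\int\phi_{t,i}h_{t,i}\asymp w_t^{d+1}K_t^{-1-1/d}.$$

Let $x$ be uniform and $\mathcal F=\sigma(x)$. When $x\in I_t$, read $\theta\in\{\pm1\}^{K_t}$ from the relative position of $x$ in $I_t$, and give $\xi$ the density $1+\sum_i\theta_ih_{t,i}$. Let $f=\sum_{t,i}a_{t,i}\phi_{t,i}\in\mathrm{Lip}$, with independent random signs $a_{t,i}$.

The excess cost of a control $u$ is $\mathbb E[|\mu(f)|+u\mu(f)]$. The integrand is nonnegative, and $\mu(f)=\kappa_t\langle a_t,\theta\rangle$ on $\{x\in I_t\}$. For every $t$, each of the two differences in the statement is therefore at least

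$$w_t\kappa_t\big(\tfrac12\sqrt{K_t}-W(a_t)\big).\tag{8}$$

Here $W$ is defined as in §2.2, under the conditional probability given $x\in I_t$. It is computed from the restriction to this event of $L^\infty(\mathcal F_n)$ in the first case, and of $H_n$ in the second.

Choose the least $t$ with $K_t\ge1600L$ in the first case, and with $K_t\ge1600L^2$ in the second. Then $t\le C\log L$. Lemmas 2.1 and 2.2 respectively give $\mathbb E_aW\le\sqrt{K_t}/8$.

The function $W$ is convex. It is 1-Lipschitz because $|\mathbb E[u\langle a,\theta\rangle]|\le|a|_2$ whenever $|u|\le1$. By **P₂**, the event $W(a_t)>\sqrt{K_t}/4$ has probability at most $e^{-K_t/512}\le n^{-3}$. The Borel–Cantelli lemma and (8) finish the proof. □

### 2.5 Where is the information lost?

An observer who knows $\theta$ achieves a correlation of order $\sqrt K$ with every sign vector $a$. Averaging over $n$ cells shrinks the mean length of $\theta$ from $\sqrt K$ to at most $\sqrt{2L}$. This produces a bias, which an accurate noise discretization preserves.

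We now show that no model is worse for independent discretizations, and that the bias on the value disappears when averaging is replaced by sampling.

## 3. Rate theorems

We return to an arbitrary model. The three constructions below share one dyadic decomposition, in the manner of multilevel Monte Carlo methods [9].

Fix an integer $b\ge1$. In this section,

$$K=2^{bd},\qquad\bar\ell=b(d+1),\qquad R=2^{\bar\ell}=K^{1+1/d},\qquad\varepsilon=K^{-1/2-1/d}.$$

For $0\le\ell\le\bar\ell$, partition $\Xi$ into $D_\ell=2^{\ell d}$ dyadic cubes, and let $\pi_\ell$ send each point to the center of its cube. For $f\in\mathrm{Lip}$, put $f^0=f\circ\pi_0$ and $f^\ell=f\circ\pi_\ell-f\circ\pi_{\ell-1}$ for $\ell\ge1$. Then $f^\ell$ is constant on the cubes of level $\ell$, and

$$|f^\ell|\le2^{-\ell},\qquad\Big|f-\sum_\ell f^\ell\Big|\le1/R.$$

Define integers $N_\ell=K8^{b-\ell}$ for $\ell\le b$, and $N_\ell=K2^{b-\ell}$ for $\ell\ge b$. They satisfy

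$$R2^{-\ell}\le N_\ell,\qquad\sum_\ell\frac{4^{-\ell}}{N_\ell}\le3\varepsilon^2,\qquad\sum_\ell\log\binom{D_\ell+N_\ell}{N_\ell}\le CK.\tag{9}$$

The first inequality is immediate. For the other two, put $i=|\ell-b|$. Then $4^{-\ell}/N_\ell=\varepsilon^22^{-i}$. The smaller of $D_\ell$ and $N_\ell$ is at most $K2^{-i}$, and the larger is at most $2^{(d+3)i}$ times the smaller. By the inequality $\binom Mr\le(eM/r)^r$, the $\ell$-th logarithm is at most $K2^{-i}\log(2e\,2^{(d+3)i})$, and these terms sum to at most $CK$.

**Lemma 3.1.** *There are a finite set $\Lambda$ with $|\Lambda|\le e^{CK}$, and finitely supported signed measures $(\tau_\lambda)_{\lambda\in\Lambda}$, with the following property. For every probability measure $\nu$ on $\Xi$, there is a probability vector $(p_\lambda(\nu))_{\lambda\in\Lambda}$ such that*

$$\sum_\lambda p_\lambda(\nu)\max_{i\le M}|\tau_\lambda(f_i)-\nu(f_i)|\le C\varepsilon\sqrt{\log(2M)}\quad\text{for all }f_1,\dots,f_M\in\mathrm{Lip},\tag{10}$$

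$$\sum_\lambda p_\lambda(\nu)\sup_{f\in\mathrm{Lip}}|\tau_\lambda(f)-\nu(f)|\le5K^{-1/d}.\tag{11}$$

*Proof.* For each $\ell$, draw $N_\ell$ points from $\nu$, all draws being independent, and record their histogram on the cubes of level $\ell$. The label $\lambda$ is the list of these histograms, and $p(\nu)$ is its law. By (9), there are at most $e^{CK}$ possible labels.

Let $\tau_\lambda(f)$ be the sum over $\ell$ of the empirical mean of $f^\ell$ on the $\ell$-th sample. It depends only on the histograms. Its bias is at most $1/R\le\varepsilon$, and its fluctuation is sub-Gaussian with variance factor $3\varepsilon^2$. Property **P₁** gives (10).

The expected $\ell^1$ error of the normalized histogram of level $\ell$ is at most $\min(2,\sqrt{D_\ell/N_\ell})$. The left side of (11) is therefore at most

$$\sum_{\ell\le b}2^{-\ell}4^{\ell-b}+2\sum_{\ell>b}2^{-\ell}+1/R\le5\cdot2^{-b}.\qquad□$$

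**Theorem 3.1.** *Consider the discretizations $(\xi',\mathcal G)$ such that:*

- **H₁** *$\mathcal G$ is an $n$-field;*
- **H₂** *$\xi'=q(\xi)$ for a Borel map $q:\Xi\to\Xi$.*

*Then*

$$\sup_{\rm models}\ \inf_{(\xi',\mathcal G)}\operatorname{err}_{\mathcal J_0}(\xi',\mathcal G)\asymp L^{-1/2-1/d},\qquad\sup_{\rm models}\ \inf_{(\xi',\mathcal G)}\operatorname{err}_{\mathcal J}(\xi',\mathcal G)\asymp L^{-1/2-1/d}\sqrt{\log L}.$$

*The same orders hold if $q$ must be the identity, or must take at most $n$ values.*

*Proof.* The lower bounds are Proposition 2.1(i). By (3), a grid quantizer with at most $n$ values changes the error by at most $Cn^{-1/d}$. It thus suffices to prove the upper bounds for $\xi'=\xi$. In that case $V_j(\xi,\mathcal G)\ge V_j(\xi,\mathcal F)$.

**Step 1: reduction to a finite model.** The variable $\bar\xi=\pi_{\bar\ell}(\xi)$ takes at most $D=K^{d+1}$ values and lies within $\varepsilon$ of $\xi$. Choose a finite $\mathcal F$-measurable partition $F_1,\dots,F_I$ such that, on each cell, the conditional law of $\bar\xi$ given $\mathcal F$ varies by at most $\varepsilon$ in $\ell^1$ norm. We may assume that all cells have positive probability. The σ-field $\mathcal F'$ generated by this partition satisfies

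$$V_j(\bar\xi,\mathcal F')\le V_j(\xi,\mathcal F)+2\varepsilon\qquad(j\in\mathcal J).$$

Let $\nu_i$ be the law of $\bar\xi$ given $F_i$.

**Step 2: a randomized rule.** Take $U_0=\{\pm1\}$ for linear costs. For general costs, take for $U_0$ an $\varepsilon$-net of $U$ with at most $3/\varepsilon$ points. Given $j$, let $u_\lambda$ minimize $\tau_\lambda(j(u,\cdot))$ over $U_0$. For a stochastic matrix $p=(p_{i\lambda})$, set

$$\Phi_j(p)=\sum_{i,\lambda}p_{i\lambda}\,\mathbb E\big[\mathbf 1_{F_i}\,j(u_\lambda,\bar\xi)\big].$$

On $F_i$, the excess cost of $u_\lambda$ over the best point of $U_0$ is at most $2\max_{u\in U_0}|(\tau_\lambda-\nu_i)(j(u,\cdot))|$. For $p^0_{i\lambda}=p_\lambda(\nu_i)$, inequality (10) therefore gives

$$\Phi_j(p^0)\le V_j(\bar\xi,\mathcal F')+C\varepsilon\sqrt{\log(2|U_0|)}.$$

**Step 3: removal of the randomization.** We use a finite version of the purification principle of [7]. For every $j$, the quantity $\Phi_j(p)$ depends on $p$ only through the $D|\Lambda|$ numbers

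$$\sum_ip_{i\lambda}\,\mathbb P(F_i\cap\{\bar\xi=z\}).$$

The stochastic matrices for which these numbers are the same as for $p^0$ form a nonempty polytope, which does not depend on $j$. Let $p$ be one of its vertices.

The matrix $p$ has at most $I+D|\Lambda|$ nonzero entries, this being the number of equality constraints. Each row has a nonzero entry, so at most $D|\Lambda|$ rows fail to be unit vectors. Hence $p$ has at most $(D+1)|\Lambda|\le e^{CK}$ distinct rows.

Merge the cells $F_i$ whose rows are equal, and let $\mathcal G$ be the resulting σ-field. On each cell of $\mathcal G$, the best constant control does at least as well as the mixture prescribed by the common row. Thus $V_j(\bar\xi,\mathcal G)\le\Phi_j(p)=\Phi_j(p^0)$. Together with (3), this yields

$$V_j(\xi,\mathcal G)-V_j(\xi,\mathcal F)\le C\varepsilon\sqrt{\log(2|U_0|)}.$$

Finally, take the largest $b$ with $e^{CK}\le n$. Then $K\asymp L$, and both upper bounds follow. □

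We next drop **H₂**. The counterexample of [5, §2] fails because it keeps one sample of the noise in each information cell. We keep one sample of the *conditional law* in each cell.

**Theorem 3.2.** *Every model admits an $n$-field $\mathcal G$ and a random variable $\xi'$ with at most $n$ values such that*

$$\operatorname{err}_{\mathcal J_0}(\xi',\mathcal G)\le C\rho_d(n),\qquad\operatorname{err}_{\mathcal J}(\xi',\mathcal G)\le C\rho_{d+1}(n),\qquad\mathbb E\|\xi'-\xi\|\le CL^{-1/d}.$$

*In the worst case over models, the first bound has the optimal order if $d\ge3$. For every $d$, the third bound has the optimal order among discretizations satisfying the first.*

*Proof.*

**Step 1: the information.** Take the largest $b$ for which the bound $e^{CK}$ of Lemma 3.1 is at most $\sqrt n$, so that $K\asymp L$. Assign to each probability measure $\nu$ the first label $\lambda$ such that

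$$\sup_{f\in\mathrm{Lip}}|\tau_\lambda(f)-\nu(f)|\le5K^{-1/d}.$$

Such a label exists by (11). By Kantorovich duality, this divides the probability measures into Borel classes of diameter at most $10K^{-1/d}$ for the Wasserstein distance $W_1$. The class of $\mu$ defines an initial $\mathcal F$-measurable partition with at most $\sqrt n\le n/2$ cells.

Split each initial cell into finitely many sets of $\mathcal F$, each of which is an atom of $\mathcal F$ or has probability at most $4/n$. Inside each initial cell, repeatedly merge two pieces of probability at most $4/n$, until at most one such piece remains.

This leaves at most $n/4+n/2$ cells $G_i$. Each is an atom of $\mathcal F$ or has probability at most $8/n$. They generate $\mathcal G$. Null cells are ignored below.

**Step 2: sampling.** Independently for each $i$, draw a measure $\nu_i$ from the law of $\mu$ given $G_i$. Set

$$Z_j=\sum_i\mathbb P(G_i)\min_{u\in U}\nu_i\big(j(u,\cdot)\big)-V_j(\xi,\mathcal F).$$

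By (2), $Z_j$ is centered. The terms coming from atoms of $\mathcal F$ are deterministic, and the other cells satisfy $\sum\mathbb P(G_i)^2\le8/n$. By **P₁**, the process $(Z_j)$ meets the assumptions of **P₃**. Markov's inequality then provides one realization for which

$$\sup_{\mathcal J_0}|Z_j|\le C\rho_d(n),\qquad\sup_{\mathcal J}|Z_j|\le C\rho_{d+1}(n),$$

and for which each $\nu_i$ lies in the class associated with $G_i$. We fix this realization.

**Step 3: the noise.** The law of $\xi$ given $G_i$ is a mixture of measures from the class of $\nu_i$. Its $W_1$ distance to $\nu_i$ is thus at most $10K^{-1/d}$. Use the auxiliary uniform variable to realize an optimal coupling on each cell. This gives a random variable $\tilde\xi$ with law $\nu_i$ given $G_i$, and with $\mathbb E\|\tilde\xi-\xi\|\le10K^{-1/d}$.

By construction, $V_j(\tilde\xi,\mathcal G)-V_j(\xi,\mathcal F)=Z_j$. Round $\tilde\xi$ to a grid with at most $n$ points to obtain $\xi'$. By (3), this adds at most $Cn^{-1/d}$ to each of the three errors.

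**Step 4: optimality.** Suppose that $\xi$ is uniform and that $\xi'$ has at most $n$ values. Let $f$ be the distance to the range of $\xi'$. Then $V_f(\xi',\mathcal G)=0$. Since $n$ balls of radius $\frac12(2n)^{-1/d}$ cover at most half of $\Xi$, we have $V_f(\xi,\mathcal F)\le-cn^{-1/d}$.

The claim about the third bound follows from Proposition 2.1(ii), because $L\rho_d(n)=o(L^{-1/d})$. □

**Remark 3.1.** *If $\mathcal F$ is countably generated, both constructions can be made to satisfy all the assumptions of [5, Theorem 3.1]. Take increasing finite fields $\mathcal H_n$ that generate $\mathcal F$ and have at most $\sqrt n/2$ cells. In Theorem 3.1, join $\mathcal H_n$ with the field built for $\lfloor\sqrt n\rfloor$ cells. In Theorem 3.2, refine the initial partition by $\mathcal H_n$. The rates are unchanged. Strong convergence follows from $\mathcal H_n\subset\mathcal G\subset\mathcal F$ and martingale convergence.*

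By Remark 2.1, the gain in Theorem 3.2 concerns the value only. To improve the control itself, one must leave piecewise constant rules. The next construction was suggested by the exponent $1+1/d$ of quantum integration [13], although its proof uses only polynomial approximation.

**Theorem 3.3.** *With the infimum taken over all $n$-spaces $H$,*

$$cL^{-1-2/d}\le\sup_{\rm models}\ \inf_H\operatorname{err}_{\mathcal J_0}(\xi,H)\le CL^{-1-1/d}.$$

*Proof.* The lower bound is Proposition 2.1(iii).

**Step 1: the space.** Put $A=3d+6$ and $r_\ell=A(N_\ell+b)$. Let $\mu_\ell\in\mathbb R^{D_\ell}$ list the masses that $\mu$ gives to the cubes of level $\ell$. Let $H$ consist of the real polynomials in $(\mu_0,\dots,\mu_{\bar\ell})$ with degree at most $r_\ell$ in $\mu_\ell$ for each $\ell$.

The number $\binom{D+r}{r}$ of monomials of degree at most $r$ in $D$ variables is submultiplicative in $r$. By (9),

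$$\log\dim H\le A\sum_\ell\Big[\log\binom{D_\ell+N_\ell}{N_\ell}+b\log(D_\ell+1)\Big]\le CK.$$

**Step 2: a smoothed sign.** With $Z$ as in **P₄**, let

$$\Psi(y)=\mathbb E\operatorname{sgn}\sin(y+Z)=\sum_{t=-R}^Rc_te^{\mathrm ity}.$$

We have $|\Psi|\le1$ and $|c_t|\le1$. If $|Z|<|y|\le1$, then $\sin(y+Z)$ has the sign of $y$. Hence, for $|y|\le1$,

$$|y|-y\Psi(y)\le2|y|\,\mathbb P(|Z|\ge|y|)\le C/R.\tag{12}$$

**Step 3: the control.** Given $f\in\mathrm{Lip}$, put $y_\ell=\mu(f^\ell)$ and $y=\sum_\ell y_\ell$. Then $y_\ell$ is linear in $\mu_\ell$, $|y|\le1$, and $|y-\mu(f)|\le1/R$. By (9), $|ty_\ell|\le N_\ell$ for $|t|\le R$.

In the expression $\Psi(y)=\sum_tc_t\prod_\ell e^{\mathrm ity_\ell}$, replace each exponential by its Taylor polynomial of degree $r_\ell$, and call the result $\widetilde\Psi$. Each replacement makes an error of at most

$$\frac{N_\ell^{r_\ell+1}}{(r_\ell+1)!}\le\Big(\frac{eN_\ell}{r_\ell+1}\Big)^{r_\ell+1}\le2^{-Ab}\le\frac1{8R^3}.$$

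Since $\bar\ell+1\le R$, we get

$$|\widetilde\Psi-\Psi(y)|\le(2R+1)\Big[\Big(1+\frac1{8R^3}\Big)^R-1\Big]\le\frac1R.$$

The control $u=-\operatorname{Re}\widetilde\Psi/(1+1/R)$ therefore belongs to $H$, takes values in $U$, and satisfies $|u+\Psi(y)|\le2/R$. By (12), its excess cost $\mathbb E[|\mu(f)|+u\mu(f)]$ is at most $C/R=CK^{-1-1/d}$. Taking the largest $b$ with $e^{CK}\le n$ concludes the proof. □

## 4. Conclusion

For a bounded scalar control and a noise in a cube, the convergence theorem of [5] admits a rate that is uniform over Lipschitz costs, provided the discretization is well chosen. With independent discretizations, the worst-case number of cells needed for accuracy $\epsilon$ on all linear costs is $\exp(\Theta(\epsilon^{-2d/(d+2)}))$. A joint discretization reaches this accuracy on the value with polynomially many cells.

**Barty's approach.** As recalled in [5, §4], Barty [2] splits the error into an information term $V_j(\xi,\mathcal G)-V_j(\xi,\mathcal F)$ and a term due to the computation of expectations. Theorem 3.1, with $q$ the identity, gives the exact worst-case order of the first term. Proposition 2.2 shows that this order is nearly attained on a fixed problem. Bounds for aggregated programs, such as those of Birge [3] and Kuhn [12], concern a given cost rather than the best partition for a class of costs.

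**Pennanen's approach.** In [15], the observation is a function of the noise, and one quantizer discretizes both. The quantized unobserved part may then vary with the information cell, so this is a joint design in our sense. The construction of Theorem 3.2 is likewise a two-level scenario tree. It shows that linking the two discretizations, which [5] sought to avoid, can save an exponential number of cells.

**Adapted distances.** Pflug and Pichler [16] obtain polynomial rates in nested distance under a Lipschitz condition on the conditional laws. Our example has no such regularity. He and Yuan [8] prove logarithmic lower bounds for the adapted quantization of diffusions, using many well-separated conditional laws, an idea that our example shares.

Lower bounds on these distances do not imply lower bounds on optimal values in our classes. In the model of Proposition 2.1(i), every $n$-field satisfies

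$$\mathbb E\,W_1\big(\mu,\mathbb E[\mu\mid\mathcal G]\big)\ge\kappa\,\mathbb E|\theta-m|_1\ge cL^{-1/d}.$$

By Theorem 3.1, the best error for linear costs is smaller than this bound by a factor of order $\sqrt L$.

**Channel quantization.** Kartowsky and Tal [10] identify the optimal power law $n^{-2/(s-1)}$ for the loss of mutual information when the output of a channel with $s$ inputs is reduced to $n$ letters. They consider one loss function and a fixed finite alphabet. Here the effective alphabet grows with $n$, and the cost is chosen after the partition. In the latter respect, our problem resembles one-way communication under product distributions [11].

Two questions remain open here. We have not closed the gap between the exponents in Theorem 3.3. Nor have we determined the exact polynomial order for joint discretizations when $d\le2$, or for the whole class $\mathcal J$.
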